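# Ten Minimum-Time Path Types for Dubins Vehicles under Spatio-Temporally Varying Currents of Small Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the structure of minimum-time paths for Dubins vehicles in currents that vary in space and time. The current is continuously differentiable, and its spatial gradient is at most 1% of the vehicle's maximum turn rate. Its speed, its rate of change in time and the length of the trip are unrestricted. We prove that every minimum-time path has at most five pieces, each a maximum-rate turn ($C$) or an arc obeying Zermelo's steering law ($S$). The path belongs to one of ten types, eight of the form $CSCSC$ and two of the form $CCCC$. None of the ten can be dropped, however small the positive bound on the gradient. Every minimum-time path that lasts at least $39r/v$, where $r$ is the turning radius and $v$ the speed, is of type $CSC$. Some gradient bound is necessary: if it exceeds half the turn rate, the number of pieces is unbounded. For steady currents uniformly slower than the vehicle, the threshold between bounded and unbounded numbers of pieces is exactly the turn rate.

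**Index Terms:** Dubins paths, environmental currents, Zermelo navigation, time-optimal control.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ \theta,\ u$ | Position, heading and turn rate |
| $e(\theta),\ e^\perp(\theta)$ | $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$ |
| $w(t,x)$ | Current velocity |
| $\kappa$ | Ratio of the current's gradient to the maximum turn rate |
| $p,\ \lambda$ | Costates of position and heading |
| $D$ | Displacement relative to the fluid |
| $T$ | Travel time |

## I. Introduction

### A. Background

Dubins [1] proved that a shortest planar path of bounded curvature has one of six types: $LSL$, $RSR$, $LSR$, $RSL$, $LRL$ or $RLR$. The theorem replaces a search over all steering histories by a search over a few numbers. Similar finite lists are known in a uniform current [2]–[6].

Mittal, Song, Gupta and Wettergren [7] showed that two closed-form types, $LSL$ and $RSR$, reach every pose in a uniform current slower than the vehicle, provided the range of their arcs is extended from $2\pi$ to $4\pi$. The first problem they list for future work is minimum-time planning under spatio-temporally varying currents.

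### B. The Challenge of Varying Currents

A uniform current disappears in a frame that moves with the fluid. A varying current does not, and three difficulties follow.

1. The Hamiltonian is not conserved, so the durations of successive turns are no longer tied together.
2. Arcs cannot be reflected or exchanged without moving the endpoint.
3. Small errors can grow exponentially over a long trip, so the problem as a whole is not a small perturbation of the uniform one.

It is therefore not evident that any finite list of path types exists.

### C. Our Approach

The reachability result of [7] rests on one fact. A path that turns through a full revolution can spend its remaining time moving in any direction, so its endpoints cover a disk.

We turn this fact into a test for optimality. Suppose that on some time window the heading could be changed with time to spare, and that spending the spare time covers a large enough disk around the actual endpoint. A degree argument then produces a faster path, even in a varying current. The test involves only windows of bounded duration, so the length of the trip plays no role. Six heading patterns fail the test, and a minimum-time path that avoids all six has at most five pieces.

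### D. Our Contributions

Let $\kappa=(r/v)\sup\|D_xw\|$, where the current $w$ is continuously differentiable.

- For $\kappa\le1/100$, ten path types contain every minimum-time path, every turn is shorter than $3\pi$, and long paths are of type $CSC$ (**Theorem 1**).
- Each of the ten types is needed under any positive bound on $\kappa$. An $LSL$ path with a turn longer than $2\pi$ can be the unique optimum (**Theorem 2**).
- Under any bound on $\kappa$ greater than $1/2$, the number of pieces is unbounded. The examples are steady shear flows faster than the vehicle (**Theorem 3**).
- For steady currents uniformly slower than the vehicle, the threshold is $\kappa=1$ (**Theorem 4**).

*Example:* Take $v=2.5$ m/s and $r=10$ m. Theorem 1 covers every current that changes by at most $2.5$ m/s per kilometer. In such a current, every optimal trip of at least $156$ s is a turn, a Zermelo arc and a turn.

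### E. Organization

Section II reviews earlier work. Section III states the problem and its necessary conditions. Section IV identifies subpaths that cannot be optimal. Section V proves the four theorems, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Literature Review

For steady uniform currents, McGee et al. [2] reduced the problem to intercepting a moving target. Techy and Woolsey [3] worked with trochoids, and Bakolas and Tsiotras [4] gave the optimal synthesis. Faster methods appear in [6]–[8].

The closest results to ours concern fixed-time reachability. Patsko, Pyatko and Fedotov [9] showed that, without a current, two switchings suffice to reach each boundary point of the reachable set. Buzikov and Galyaev [5] classified minimum-time interceptions of a target with prescribed motion. This covers currents that depend on time alone, that is, the case $\kappa=0$. Their list consists of $CSC$, $CCC$, and paths $SC$ and $CC$ that end in one full revolution.

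For nonuniform currents, Zermelo [10] found the optimal steering law when the turn rate is unlimited, and level-set methods solve that problem numerically [11]. Caillau et al. [12] studied controllability and extremals of turn-limited marine vessels. General switching bounds in dimension three [13] are local and concern smooth autonomous systems. To our knowledge, no global bound on the number of pieces was known for general nonuniform currents.

We use the maximum principle for Dubins vehicles as in [14]. The idea of excluding a path by comparing it with a rearranged one comes from the current-free theory [1], [9], where the current-free form of pattern (b) in Lemma 2 is known. Gaps in the set of attainable lengths, of the kind used in Lemma 4, are studied in [15].

## III. Problem Description and Necessary Conditions

### A. Problem Description

Choose units so that $v=r=1$. The vehicle obeys

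$$\dot x=e(\theta)+w(t,x),\qquad \dot\theta=u,\qquad |u|\le1, \tag{1}$$

with $u$ measurable. We assume that $w\in C^1(\mathbb R\times\mathbb R^2;\mathbb R^2)$ and that $\kappa=\sup_{t,x}\|D_xw\|$ is finite, where $\|\cdot\|$ is the operator norm.

Given a start pose and a start time, the task is to reach a goal pose as early as possible. Headings are compared modulo $2\pi$. If the goal is reachable, a minimum-time path exists by Filippov's theorem.

**Definition 1 (Pieces).** A *turn* is a part of a path on which $u\equiv1$ (written $L$) or $u\equiv-1$ (written $R$). The letter $C$ stands for either. A *Zermelo arc*, written $S$, is a part on which

$$\dot\theta=-\,e(\theta)\cdot(D_xw)\,e^\perp(\theta). \tag{2}$$

On a Zermelo arc $|\dot\theta|\le\kappa$. In a uniform current it is a straight segment.

**Definition 2 (Path type).** A path has a given *type*, such as $LSRSL$, if it is a concatenation of those pieces in that order. Pieces may have zero duration. A subscript denotes the duration of a piece.

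### B. Necessary Conditions

By the maximum principle [16], a minimum-time path on $[0,T]$ has a nonzero costate $(p,\lambda)$ with

$$\dot p=-(D_xw)^{\mathsf T}p,\qquad \dot\lambda=-p\cdot e^\perp(\theta),\qquad u=\operatorname{sgn}\lambda\ \text{ where }\lambda\ne0. \tag{3}$$

If the current is steady, then also

$$p\cdot(e(\theta)+w)+|\lambda|\ge0. \tag{4}$$

If $p\equiv0$, the path is a single turn, and we set this case aside. Otherwise $p$ never vanishes. Write $p=|p|e(\varphi)$ and $\psi=\theta-\varphi$. Then $\varphi$ satisfies (2) in place of $\theta$, and

$$|\dot p|\le\kappa|p|,\qquad|\dot\varphi|\le\kappa,\qquad\dot\lambda=|p|\sin\psi. \tag{5}$$

On an interval where $\lambda\equiv0$ we have $\theta=\varphi$ modulo $\pi$, so the path there is a Zermelo arc.

**Definition 3 (Bang interval).** A *bang interval* is a connected component of $\{t\in[0,T]:\lambda(t)\neq0\}$. It is *inner* if its closure lies in $(0,T)$.

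At a zero of $\lambda$, let $A\in[0,\pi]$ be the angle between $e(\theta)$ and $-p$. The zero is *simple* if $0<A<\pi$, and *flat* otherwise. By (5), a simple zero in $(0,T)$ separates two bang intervals of opposite senses.

## IV. Analysis of Non-Optimal Subpaths

In this section $\kappa\le1/100$.

### A. The Skeleton Test

Consider a window $[a,b]$ of a path. Let $\ell=b-a$ and $D=\int_a^be(\theta)\,dt$.

**Definition 4 (Skeleton and margin).** A *skeleton* for the window is a heading function made of finitely many turns, with total duration less than $\ell$, that leads from $\theta(a)$ to $\theta(b)$ modulo $2\pi$. Let $I$ be its range, let $D_0$ be the integral of $e$ along it, and let $s$ be $\ell$ minus its duration. Its *margin* is

$$m=\min_{|n|=1}\Big[\,s\max_{\alpha\in I}n\cdot e(\alpha)-n\cdot(D-D_0)\Big]. \tag{6}$$

A positive margin is the distance from $D-D_0$ to the complement of $K=s\operatorname{conv}e(I)$. The set $K$ consists of the displacements obtained by spending the spare time $s$ on *holds* ($u=0$) inserted into the skeleton.

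**Lemma 1.** Let $\ell\le20$, and let $|e(\alpha)-e(\theta(t))|\le M$ for all $\alpha\in I$ and $t\in[a,b]$. If

$$m>M\ell^2/380, \tag{7}$$

then the path is not a minimum-time path.

*Proof.* See Appendix A. ∎

### B. Forbidden Patterns

**Lemma 2.** A minimum-time path contains none of the following subpaths. The same holds after exchanging $L$ and $R$ or reversing the order of the pieces.

- (a) $L_{3\pi}$.
- (b) $L_{5h/3}\,R_{2h}\,L_{5h/3}$, with $0<h\le5\pi/6$.
- (c) $L_{5\pi/3}\,R_{4\pi/3}$.
- (d) $S_5\,L_{5\pi/3}$.
- (e) $L_{5\pi/3}\,S_d\,R_{5\pi/3}$, with $d\ge0$.
- (f) $L_{5\pi/3}\,S_d\,L_{5\pi/3}$, with $d\ge0$.

*Proof.* See Appendix B. ∎

### C. Durations of Adjacent Turns

The next lemma replaces conservation of the Hamiltonian.

**Lemma 3.** Let a zero of $\lambda$ with angle $A$ be an endpoint of a bang interval $J$, and let $0<h\le5\pi/6$.

1. If $|J|\ge2h$, then $A>10h/11$.
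2. If $J$ is inner and $A\ge12h/11$, then $|J|>2h$.

*Proof.* See Appendix C. ∎

Call an inner bang interval *long* if its length exceeds $5\pi/3$. Lemma 3 has two consequences.

**(P1)** Suppose an inner bang interval shares an endpoint with a bang interval of length at least $2h$, where $h\le5\pi/6$. Then it is longer than $5h/3$. Indeed, part 1 gives $A>10h/11$, and part 2 applies with $5h/6$.

**(P2)** An inner bang interval with a flat endpoint is long. Indeed, part 1 gives $A>0$, so $A=\pi$, and part 2 applies with $h=5\pi/6$.

## V. Theoretical Properties of Minimum-Time Paths

**Roadmap:** Theorem 1 gives the list of path types, and Theorem 2 shows that the list is minimal. Theorems 3 and 4 concern larger gradients.

### A. Sufficiency of Ten Path Types

**Theorem 1 (Structure of minimum-time paths).** Let $\kappa\le1/100$. Every minimum-time path has one of the following forms:

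1. $CSC$;
2. $LRLR$ or $RLRL$;
3. $CSCSC$, where the middle turn is longer than $5\pi/3$ and both Zermelo arcs are shorter than $5$.

Every turn is shorter than $3\pi$. If $T\ge39$, the path is of type $CSC$.

Thus the eight types $CSCSC$, together with $LRLR$ and $RLRL$, contain every minimum-time path.

*Proof.* The bound on turns is Lemma 2(a).

*Step 1: there are no three consecutive inner bang intervals separated by simple zeros.* Suppose there are, and let the middle one have length $2h$. If $h\le5\pi/6$, then by (P1) both neighbors are longer than $5h/3$, which gives pattern (b). If $h>5\pi/6$, then (P1) with $5\pi/6$ shows that both are longer than $25\pi/18>4\pi/3$. This gives pattern (c).

*Step 2: there are finitely many bang intervals.* At most two are not inner, and finitely many are long. By (P2), any other bang interval ends at a simple zero, where another one begins. By Step 1, at most two such moves to the right lead to a long or non-inner interval. Hence the total number is finite.

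The zero set of $\lambda$ is therefore a finite union of points and closed intervals. Each of its components that meets $(0,T)$ is either a simple zero or consists of flat zeros. We call a component of the second kind *flat*. It is a Zermelo arc, possibly of zero duration.

*Step 3: classification.* If there is no inner bang interval, the path has form 1. If there is no flat component, the path consists of alternating turns. By Step 1 at most two of them are inner, so the path has form 2.

In the remaining case, some flat component is adjacent to an inner bang interval $J$. By (P2), $J$ is long. Suppose there is another inner bang interval. The inner ones are consecutive, so there is one, $J'$, next to $J$.

- If a simple zero separates $J$ and $J'$, then (P1) gives $|J'|>25\pi/18$. This is pattern (c).
- If a flat component separates them, then $J'$ is long by (P2). This is pattern (e) or (f).

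So $J$ is the only inner bang interval, and the path is of type $CSCSC$. Pattern (d) bounds both Zermelo arcs, which gives form 3.

Finally, form 2 lasts less than $12\pi$, and form 3 lasts less than $9\pi+10$. Both numbers are below $39$. ∎

**Corollary 1.** Let $\kappa\le1/100$ and $w\in C^2$, and let the goal be reachable. The minimum time is the least total duration among the nonnegative solutions of ten systems, each with three scalar equations in at most five durations. If the minimum time is at least $39$, four systems in three unknowns $(\alpha,\beta,\gamma)$ suffice, with $\alpha,\gamma<3\pi$.

*Proof.* Equations (1) and (2) have unique solutions when $w\in C^2$, so a type and its durations determine an admissible path. The three equations say that this path ends at the goal. Apply Theorem 1. ∎

### B. Necessity of the Ten Path Types

**Theorem 2 (Minimality of the list).** Fix $\varepsilon>0$ and one of the ten types. There are a current with $\kappa\le\varepsilon$ and $|w|<1/3$, and a pair of poses, whose unique minimum-time path has that type with all pieces of positive duration. The same holds for the type $LSL$ with a first turn longer than $2\pi$.

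*Proof.* We may assume $\varepsilon\le1/100$. Let $P=(1,0)$. Consider two heading functions $\theta_0$ on $[0,T]$, each paired with a constant $W$.

- **Case A:** $T=2\pi+1$ and $W=-2/T$. Hold the heading $0$ for a time $d\in[0,1]$, turn left through $2\pi$, and hold for the time $1-d$.
- **Case B:** $T=8\pi/3$ and $W=0$. Turn left from $\pi/3$ to $5\pi/3$, then right back to $\pi/3$.

Extend $\theta_0$ to $\theta_\delta$ on $[-\delta,T+\delta]$ by adding a turn of duration $\delta$ at each end. In Case A the two senses are arbitrary. In Case B the first added turn is $R$ and the last is $L$. Keep $\theta_\delta$ constant outside this interval.

Put $x_\delta(t)=\int_0^t(e(\theta_\delta)+WP)$ and $\Lambda=8\pi^2/\varepsilon$. Define

$$w(t,x)=\big(W-\varepsilon f(x-x_\delta(t))\big)P,\qquad f(z)=\frac{\Lambda|z|^2}{1+\Lambda^2|z|^2}. \tag{8}$$

Since $0\le f\le1/\Lambda$ and $|\nabla f|\le1$, this current satisfies the stated bounds. The pair $(x_\delta,\theta_\delta)$ is a path. Along it $D_xw=0$, so its holds are Zermelo arcs.

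**Lemma 4.** For all small $\delta>0$, $(x_\delta,\theta_\delta)$ is the only path that leaves its initial pose at time $-\delta$ and reaches its final pose by time $T+\delta$.

The lemma is proved in Appendix D. Case A with $d=1/2$ gives the four types $CSLSC$, and Case B gives $RLRL$. Their mirror images give the other five types. Case A with $d=0$ gives $L_{2\pi+\delta}S_1L_\delta$. ∎

**Remark 1.** The extended arcs of [7] were introduced to restore reachability for two path types. Theorem 2 shows that in nonuniform currents a turn longer than $2\pi$ can be required for optimality among all paths. Theorem 1 shows that for $\kappa\le1/100$ the range $4\pi$ is always enough.

### C. Necessity of a Gradient Bound

When $\kappa<1$, the vehicle can follow every Zermelo arc. One might expect this to be enough for a finite list, but it is not.

**Theorem 3 (Unbounded number of pieces).** Let $\kappa_0>1/2$ and $N\in\mathbb N$. There are a smooth, steady, incompressible current with $\kappa\le\kappa_0$ and a reachable goal such that no minimum-time path consists of $N$ or fewer pieces.

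*Proof.* We may assume $\kappa_0<1$. Fix $T_0\in(0,1/2]$ with $\kappa_1:=1/(1+\cos T_0)<\kappa_0$. For small $\varepsilon>0$, let $w=(-2+g(x_2),0)$. Here $g\ge0$ is smooth, vanishes on $[-\varepsilon,\varepsilon]$, and satisfies $|g'|\le\kappa_0$ and $g(x_2)\ge\kappa_0(|x_2|-2\varepsilon)$.

Take the start pose $(0,0,0)$ and the goal pose $(-T_0,0,0)$. A path that arrives at time $T$ satisfies

$$T_0-T=\int_0^T\big(1-\cos\theta-g(x_2)\big)\,dt. \tag{9}$$

A small maneuver $LRRL$ within $|x_2|\le\varepsilon$, followed by a hold, makes (9) positive. So a minimum-time path has $T<T_0$. It follows that $|\theta|\le T_0$ and $|x_2|\le T_0$. Also $T\ge T_0/2$, because $\dot x_1\ge-2$.

Since $1-\cos\theta=\dot x_2\tan(\theta/2)$, integration by parts gives

$$\int_0^T(1-\cos\theta)\,dt=-\int_0^T\frac{x_2u}{1+\cos\theta}\,dt\le\kappa_1\int_0^T|x_2|\,dt.$$

With (9), this yields $(\kappa_0-\kappa_1)\int|x_2|\le2\kappa_0T_0\varepsilon$. On a turn, $\ddot x_2=u\cos\theta$ has constant sign and magnitude at least $1/2$. A turn of duration $\tau$ thus contributes at least a constant times $\tau^3$ to $\int|x_2|$. Every turn therefore has duration $O(\varepsilon^{1/3})$.

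Suppose the path has finitely many pieces, including a Zermelo arc of positive duration. On that arc $|u|<1$, so $\lambda\equiv0$ and $\psi$ is $0$ or $\pi$. Because $w\cdot e(\theta)\le-\frac32\cos\frac12<-1$, condition (4) forces $\psi=\pi$.

On an adjacent turn, $\psi$ moves in the sense of $u$, since $|\dot\varphi|<1$. Then (5) gives $u\lambda<0$ near the junction, contrary to (3). So the whole path is one Zermelo arc. But that arc stays on the $x_1$-axis and has $T=T_0$, a contradiction.

A minimum-time path with finitely many pieces thus consists only of turns. For small $\varepsilon$ it needs more than $N$ of them. ∎

### D. Steady Currents Slower than the Vehicle

**Theorem 4 (Threshold for steady slow currents).** Fix $\nu\in(0,1)$ and $\kappa_0>0$. Consider all steady currents with $|w|\le\nu$ and $\kappa\le\kappa_0$.

1. If $\kappa_0<1$, every minimum-time path has at most $N(\kappa_0,\nu)$ pieces, whatever the poses.
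2. If $\kappa_0>1$, there is no such bound.

*Proof.* **Part 1.** Let $d(x,x')$ be the least travel time from $x$ to $x'$ for the system $\dot x=q+w(x)$, $|q|\le1$. It satisfies the triangle inequality. By the maximum principle, its fastest routes are Zermelo arcs. The vehicle can follow them because $\kappa_0<1$.

First, the vehicle can take any new heading and return to its position within a time $C_\nu$. To see this, reach the new heading by one turn of duration between $2\pi$ and $3\pi$. Insert holds of total duration $s=(3+3\pi)/(1-\nu)$. As in Appendix A, the holds can be chosen continuously to contribute any displacement $\xi$ with $|\xi|\le s-1$. The turn and the drift together contribute at most $2+\nu(3\pi+s)\le s-1$. By Brouwer's fixed point theorem, some $\xi$ cancels them. Hence a minimum-time path satisfies

$$T\le d(x(0),x(T))+2C_\nu,\qquad C_\nu=3\pi+s. \tag{10}$$

Second, (4) gives $A\ge\arccos\nu$ at every zero of $\lambda$. On an inner bang interval $\psi$ must reach $\pi$ before $|\lambda|$ can decrease, and $|\dot\psi|\le2$. So the interval has length at least $\tau=\frac12\arccos\nu$.

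Third, there is $c=c(\kappa_0,\nu)>0$ such that the endpoints of every turn of duration $\tau$ satisfy $d\le\tau-c$. Otherwise, translate a sequence of counterexamples to the origin and pass to a locally uniform limit. The time needed to trace a fixed curve depends continuously on $w$ when $|w|\le\nu$. The limit is therefore a $\kappa_0$-Lipschitz current in which a turn is a fastest route.

The nonsmooth maximum principle [16] gives, for such a route, a nowhere vanishing $p$ with $|\dot p|\le\kappa_0|p|$ and $e(\theta)=p/|p|$. Then $|\dot\theta|\le\kappa_0<1$, which is impossible on a turn.

If the path has $n$ inner bang intervals, the triangle inequality now gives $d(x(0),x(T))\le T-nc$. By (10), $n\le2C_\nu/c$. The path has at most $2n+5$ pieces.

**Part 2.** Choose $\theta_*\in(0,\pi/2)$ with $\kappa_0\cos^2\theta_*>1$. Let $w=(\varepsilon\sin(\kappa_0x_2/\varepsilon),0)$ with $\varepsilon\le\nu$. Start at heading $\theta_*$, and take as goal the pose reached by holding this heading for unit time.

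A minimum-time path has $T\le1$ and $\int_0^T\cos(\theta-\theta_*)\,dt\ge1-2\varepsilon$. As $\varepsilon\to0$, we get $T\to1$ and, since $\theta$ is 1-Lipschitz, $\theta\to\theta_*$ uniformly. So the durations of all turns tend to zero.

Also, $x_2$ crosses a multiple of $\pi\varepsilon/\kappa_0$ at intervals of length $O(\varepsilon)$. At each crossing, (2) would require $|\dot\theta|=\kappa_0\cos^2\theta>1$. So the durations of all Zermelo arcs tend to zero as well, and the number of pieces is unbounded. ∎

## VI. Summary and Future Work

### A. Summary

For $C^1$ currents whose gradient is at most 1% of the maximum turn rate, exactly ten path types are needed for minimum-time planning. Long trips need only the four types $CSC$. These statements hold at any current speed and any rate of change in time. Without a sufficiently small gradient bound, no finite list of types exists.

### B. Future Work

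The constant $1/100$ was not optimized. By Theorems 1 and 3, the threshold for a bounded number of pieces in general currents lies between $1/100$ and $1/2$. Its value is open, as is the case $\kappa_0=1$ of Theorem 4. Corollary 1 reduces planning to finite systems of equations, but does not bound the cost of solving them. A real-time solver with guarantees is a natural next step.

## Appendix

In Appendices A–C, $\kappa$ stands for the upper bound $1/100$.

### A. Proof of Lemma 1

Choose $\mu$ with $M\ell^2/380<\mu<m$. The closed disk of radius $\mu$ about $D-D_0$ lies in the interior of $K$. It therefore lies in a polygon with vertices $s\,e(\alpha_j)$, $\alpha_j\in I$. Triangulating the polygon gives continuous functions $s_j(\xi)\ge0$ on $|\xi|\le\mu$ with

$$\sum_js_j(\xi)=s,\qquad\sum_js_j(\xi)\,e(\alpha_j)=D-D_0+\xi.$$

Insert into the skeleton a hold of duration $s_j(\xi)$ at a fixed point where its heading is $\alpha_j$. The resulting heading function $\theta_\xi$ on $[a,b]$ is admissible. It has the same end headings as $\theta$ modulo $2\pi$, and $\int_a^be(\theta_\xi)=D+\xi$.

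For $\sigma\in[0,1]$, let $z$ solve

$$\dot z=e(\theta_\xi)-e(\theta)+\sigma\big[w(t,x+z)-w(t,x)\big],\qquad z(a)=0,$$

where $x(t)$ is the given path. Put $Z_\sigma(\xi)=z(b)$. Then $Z_0(\xi)=\xi$, and $Z_1(\xi)$ is the true position error at time $b$.

Suppose $Z_\sigma(\xi)=0$. We have $|\dot z|\le M+\kappa|z|$, and $z$ vanishes at both ends. Gronwall's inequality from each end gives

$$|z(t)|\le\frac M\kappa\big(e^{\kappa\min(t-a,\,b-t)}-1\big).$$

Since $\kappa\ell/2\le0.1$, it follows that

$$|\xi|\le\kappa\int_a^b|z|\le\frac{2M}\kappa\Big(e^{\kappa\ell/2}-1-\frac{\kappa\ell}2\Big)\le1.04\,\frac{M\kappa\ell^2}4<\mu.$$

So no $Z_\sigma$ vanishes on $|\xi|=\mu$, and $Z_1$ has degree one at $0$.

Now use $u=\epsilon$ in place of $u=0$ on the holds, with $|\epsilon|\le\epsilon_0$. This changes the heading at time $b$ by $\epsilon s$. For small $\epsilon_0$, the map from $(\xi,\epsilon)$ to the pose error at time $b$ is homotopic to $(Z_1(\xi),\epsilon s)$, with no zeros on the boundary of the cylinder. It has degree one.

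Use the original control before $a$ and after $b$, and lift headings to $\mathbb R$. The flow from $b$ to $T$ is an orientation-preserving diffeomorphism. So the map from $(\xi,\epsilon)$ to the pose at time $T$ has degree one at a lift of the goal.

The pose at time $T-\delta$ converges uniformly to this map as $\delta\to0$. Hence, for small $\delta>0$, some member of the family is at the goal at time $T-\delta$. ∎

### B. Proof of Lemma 2

Margins depend only on heading functions. They are unchanged by reflection and by time reversal, so it suffices to treat the six patterns as written.

Suppose $I$ has midpoint $\alpha_0$ and half-length $\omega\le\pi$. Then $K$ is a disk cut by a half-plane, and

$$m=\min\big\{s-|D-D_0|,\ (D-D_0)\cdot e(\alpha_0)-s\cos\omega\big\} \tag{11}$$

whenever the right side is positive. Below, an arrow denotes a turn between two headings.

*Pattern (b).* Put $g=2h/3$. After a rotation, the heading is $-g\to h\to-h\to g$, so $\ell=8g\le20$. Use the skeleton $-g\to-h\to h\to g$. Then $s=4g$ and $D-D_0=(4\sin g,0)$.

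Since $2\sin g\ge g(1+\cos g)\ge g(1+\cos h)$, formula (11) gives $m=4(g-\sin g)$. As $g\le5\pi/9$,

$$m\ge\tfrac23g^3(1-g^2/20)>0.56\,g^3.$$

We may take $M=2h=3g$. Then $M\ell^2/380<0.51\,g^3$, so (7) holds.

*The other patterns.* Take $M=2$. In (e) and (f) we may assume $d\le5$, since otherwise they contain (d). First replace each Zermelo arc by a hold at its mid-time heading, which we take to be $0$ modulo $2\pi$. Direct integration and (11) give the following table.

| | Heading | Skeleton | $s$ | $D-D_0$ | $m\ge$ | $\ell^2/190\le$ |
|---|---|---|---|---|---|---|
| (a) | $-\frac\pi2\to\frac{5\pi}2$ | $-\frac\pi2\to-\frac{2\pi}3\to\frac{2\pi}3\to\frac\pi2$ | $\frac{4\pi}3$ | $(4-2\sqrt3,0)$ | 2.6 | 0.47 |
| (c) | $0\to\frac{5\pi}3\to\frac\pi3$ | $2\pi\to\frac\pi3$ | $\frac{4\pi}3$ | $(-\sqrt3,1)$ | 2.1 | 0.47 |
| (d) | hold, $0\to\frac{5\pi}3$ | $0\to\frac\pi2\to-\frac\pi2\to-\frac\pi3$ | $5$ | $(1,0)$ | 1 | 0.56 |
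| (e) | $\frac\pi3\to2\pi$, hold, $2\pi\to\frac\pi3$ | $\frac\pi3\to\frac{7\pi}3$ | $\frac{4\pi}3+d$ | $(d-\sqrt3,-1)$ | 2.1 | 1.27 |
| (f) | $\frac\pi3\to2\pi$, hold, $2\pi\to\frac{11\pi}3$ | $\frac\pi3\to\frac\pi6\to\frac{11\pi}6\to\frac{5\pi}3$ | $\frac{4\pi}3+d$ | $(d+2-2\sqrt3,0)$ | 2.7 | 1.27 |

It remains to restore the Zermelo arc in (d)–(f). On that arc, the heading differs from the hold by at most $\kappa$ times the distance to the mid-time. Each adjacent turn has a displacement of length $1$ and is rotated by at most $0.025$. So $D$ changes by at most $25\kappa/4+0.05=0.1125$.

To match the true end headings, add turns of total duration at most $0.05$ to the ends of the skeleton. This changes $D_0$ and $s$ by at most $0.05$ each, and can only enlarge $I$. By (6), the margin drops by less than $0.22$. Inequality (7) still holds in every row. ∎

### C. Proof of Lemma 3

Let $t_0$ be the given endpoint. We treat a left turn that starts at $t_0$; the other cases follow by reflection and time reversal. Since $\dot\lambda(t_0)\ge0$, we have $\psi(t_0)=\pi-A$ modulo $2\pi$. By (5),

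$$|p(t_0+t)-p(t_0)|\le|p(t_0)|(e^{\kappa t}-1).$$

Integrate (3), comparing $p$ with the constant $p(t_0)$. For $0<h\le5\pi/6$ and $2h\le|J|$, we obtain

$$\frac{\lambda(t_0+2h)}{2|p(t_0)|}=\sin h\,\sin(A-h)+E,\qquad|E|\le\frac{e^{2\kappa h}-1-2\kappa h}{2\kappa}\le\frac{h^2}{98}. \tag{12}$$

On this range $\sin h\ge0.19h$ and $\sin(h/11)\ge0.09h$. Therefore

$$\sin h\,\sin(h/11)>h^2/98. \tag{13}$$

For part 1, suppose $A\le10h/11$. Then $h-A\in[h/11,\pi-h/11]$. By (12) and (13), $\lambda(t_0+2h)<0$, which is impossible.

For part 2, suppose $|J|=2h'$ with $h'\le h$. Then $A-h'\in[h'/11,\pi-h'/11]$. By (12) and (13), $\lambda(t_0+2h')>0$. But $\lambda$ vanishes at both ends of an inner interval. ∎

### D. Proof of Lemma 4

Call a path a *competitor* if it leaves the initial pose at time $-\delta$ and reaches the final pose at a time $t_1=T+\delta-\tau$ with $\tau\ge0$. For a competitor, put

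$$z=x-x_\delta,\qquad b=\varepsilon\int_{-\delta}^{t_1}f(z)\,dt.$$

Since $f\le1/\Lambda$, we have $0\le b<10^{-4}$.

*Step 1: a gap in the attainable displacements.* Suppose a heading function of duration $t<4\pi$ has equal end headings modulo $2\pi$. We claim that

$$|D|\le t-2\pi\quad\text{or}\quad|D|\ge4\sin(t/4). \tag{14}$$

Consider the measure that records the time spent at each heading. If the heading changes by $\pm2\pi$, this measure dominates Lebesgue measure on a full period. That part contributes nothing to $D$, which gives the first alternative.

Otherwise the heading returns to its initial value. The measure then dominates twice Lebesgue measure on its range, whose length is $2\omega\le t/2$. The component of $D$ along the middle direction of the range is at least $4\sin\omega+(t-4\omega)\cos\omega$. This decreases in $\omega$ on $[0,t/4]$, which gives the second alternative.

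*Step 2: uniqueness for $\delta=0$.* A competitor has $D=XP$, where $X$ is given below.

In Case A, $X=-1+2t_1/T+b$. If $t_1\le\pi/2$, then $X<0$ while $\cos\theta\ge0$, which is impossible. So $t_1>\pi/2$, and $|X|<1.1<4\sin(t_1/4)$. By (14), $X\le t_1-2\pi$. This reads $b+\tau(1-2/T)\le0$, so $b=\tau=0$.

In Case B, $X=-2\sqrt3+b$. If $t_1\le4\pi/3$, then $\cos\theta(t)\ge\cos(\pi/3+\min(t,t_1-t))$. Integration gives $X\ge-\sqrt3$, which is impossible. So $4\pi/3<t_1\le8\pi/3$, and $|X|>t_1-2\pi$. By (14), $2\sqrt3-b\ge4\sin(t_1/4)$, which forces $b=\tau=0$.

In both cases $z\equiv0$, so the competitor is $(x_0,\theta_0)$.

*Step 3: localization for small $\delta$.* Prolong the heading of a competitor by a hold up to time $T+\delta$. Put

$$\eta=\theta-\theta_\delta,\qquad y(t)=\int_{-\delta}^t\big(e(\theta)-e(\theta_\delta)\big).$$

By Step 2 and the Arzelà–Ascoli theorem, $\tau$, $\sup|\eta|$ and $\sup|z|$ tend to zero with $\delta$, uniformly over competitors. For small $\delta$ we may thus assume that $\eta$ vanishes at both ends, and that

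$$|\eta|\le\frac1{8\pi},\qquad|z|\le\frac1\Lambda,\qquad\tau<\frac\pi6.$$

The terminal condition gives

$$P\cdot y(T+\delta)=b+\tau\big(W+\cos\theta_\delta(T+\delta)\big)\ge b+\tau/3. \tag{15}$$

*Step 4: a quadratic upper bound.* Let $\lambda_\delta(t)=\int_0^t\sin\theta_\delta$. By inspection,

$$\lambda_\delta=\dot\theta_\delta\,\big(\cos\theta_0(0)-\cos\theta_\delta\big),$$

and the bracket is nonnegative. Hence $\lambda_\delta\dot\eta=-|\lambda_\delta||\dot\eta|$.

The set $Q=\{\cos\theta_\delta<0\}$ consists of one or two intervals $Q_i$ of length $\pi$. They lie before $t_1$, and on them $|\lambda_\delta|\ge1/2$. Expanding $\cos(\theta_\delta+\eta)$ and integrating by parts gives

$$P\cdot y(T+\delta)=-\int\cos\theta_\delta\,(1-\cos\eta)-\int|\lambda_\delta||\dot\eta|\cos\eta\le\frac12\int_Q\eta^2-\frac14\int_Q|\dot\eta|.$$

Let $a_i$ be the minimum of $|\eta|$ on $Q_i$, and let $o_i\le1/(4\pi)$ be the oscillation of $\eta$ there. Then

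$$\frac12\int_{Q_i}\eta^2\le\pi a_i^2+\pi o_i^2\le\pi a_i^2+\frac14\int_{Q_i}|\dot\eta|.$$

So $P\cdot y(T+\delta)\le\pi\sum_ia_i^2$.

If $a_i>0$, then $\eta$ has one sign on $Q_i$. The vector $V=-\cos\theta_\delta\,e^\perp(\theta_\delta)$ vanishes at the ends of $Q_i$ and satisfies $|\dot V|=1$ there. Also $V\cdot\dot y=|\cos\theta_\delta|\sin\eta$. Therefore

$$a_i\le2\sin a_i\le\Big|\int_{Q_i}V\cdot\dot y\Big|\le\int_{Q_i}|y|.$$

By the Cauchy–Schwarz inequality, $P\cdot y(T+\delta)\le\pi^2\int_Q|y|^2$.

*Step 5: conclusion.* Before $t_1$ we have $|y|\le|z|+b$. Since $|z|\le1/\Lambda$, we also have $f(z)\ge\Lambda|z|^2/2$, and so $b\ge4\pi^2\int_Q|z|^2$. Combining these bounds with (15) gives

$$b+\frac\tau3\le2\pi^2\int_Q|z|^2+4\pi^3b^2\le\frac b2+4\pi^3b^2.$$

As $b<10^{-4}$, this forces $b=\tau=0$. Then $z\equiv0$, and the competitor is $(x_\delta,\theta_\delta)$. ∎
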